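\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\conf}{\mathsf{conf}}
\newcommand{\gap}{\mathsf{Gap}}
\newcommand{\ps}{\mathsf{ps}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Regret Bound for Offline\\ Human-Machine Interaction with Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

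\begin{document}
\maketitle

\begin{abstract}
Fu, Qi, Yang, Wang and Wang study offline learning in a cooperative turn-based game where one player's private information confounds the data. Their main theorem bounds the regret of a pessimistic policy pair by $O_p(H^2n^{-\alpha/(2\alpha+2\varsigma+d)})$. We give a short proof for the same method. One covariance identity removes the confounding, and one telescoping sum turns the constraints of the confidence regions into the regret bound. The proof needs no induction on estimation errors and no convergence theorem for sieve estimators. The original hypotheses are stated partly by analogy, so we make them explicit, and we prove the required property of the empirical loss for series regression. We also show that one of the three original moment equations is redundant and supply a replacement. The proof covers both systems.
\end{abstract}

\section{Introduction}\label{sec:intro}

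A person who guides a machine sees its actions but not the internal information behind them. Records of past interactions are therefore confounded, and they cover only the behavior that happened to be tried. \citet{fu} model this situation as a cooperative turn-based game and propose a pessimistic method that learns a policy pair $\hat\pi$ from $n$ recorded games of $H$ rounds. Their main theorem (Theorem~4, with Theorem~3 as the case $H=1$) bounds its regret by
\begin{equation}\label{eq:rate}
\gap(\hat\pi)=O_p(H^2\eps),\qquad \eps=n^{-\alpha/(2\alpha+2\varsigma+d)}.
\end{equation}
Here $\alpha$ measures smoothness, $\varsigma$ measures ill-posedness, and $d$ is the dimension of the observed state. In this paper, we give a short proof of \eqref{eq:rate}. All comparisons are with their arXiv text, whose statements we number in order of appearance. We have not examined the proofs in the journal version.

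\subsection{Brief Problem Statement and Challenges}

Alice and Bob take turns choosing binary actions, and Bob's private information is missing from the data. The method uses each action as an instrumental variable (IV) for the next one, although this IV may affect the reward directly. It fits the action-value functions backward in time and surrounds each fit with a confidence region.

The difficulty is that the regions are nested: the outcome fitted at one turn is built from an arbitrary member of the next region. The original proof follows the distance from the true parameters through this nesting. It uses three identification lemmas, a lemma of \citet{genius}, the consistency and rate theorems of \citet{cp}, and two backward inductions, one with a five-term comparison of losses at every step.

\subsection{Main Results and Contributions}

We compare each fit with the interventional mean of \emph{its own outcome}, however inaccurate that outcome may be. The confidence region controls this difference directly, and the differences add up exactly to the error in the value. No error has to be carried from one turn to another.

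\medskip\noindent\textbf{Main Contributions.}
First, we prove \eqref{eq:rate} from two identities and two short lemmas, for all $H\ge1$ at once and with constants free of $H$. The original consistency, local curvature and sieve link assumptions are not used. As a result, $\varsigma$ enters only through the tuning and can be set to zero.

Second, we prove the one statistical input, a comparison of the empirical and population losses, for series regression with estimated nuisance functions. Its only outside ingredients are the inequalities of Hoeffding and Bernstein and the volume bound for nets.

Third, we state the hypotheses in full. The original theorem asks for conditions similar to those of a one-step problem and leaves the regression estimator open. We state coverage in the form that the original proof uses, and we make explicit the uniformity over policies and candidates on which that proof relies. These choices are explained in \S\ref{sec:theory}, and other readings are treated in Appendix~\ref{app:readings}.

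\medskip\noindent\textbf{Related Work.}
Our argument belongs to the line of work on pessimism in offline reinforcement learning \citep{jin}. Combining pessimism over a set of value functions with telescoped Bellman residuals is the method of \citet{xie}; see also \citet{zw}. \citet{jx} explain that it needs completeness only for the comparator policy. The closest argument for confounded data is that of \citet{lu}, who use coupled confidence regions for bridge functions in partially observed processes. We claim no novelty for this method. Our contribution is to show how short the analysis of the present game becomes with it.

A second line of work concerns conditional moment models. Identification with an invalid IV through heteroscedasticity is due to \citet{lewbel} and \citet{genius}, and \citet{miao} extend it to pricing. Our sample criterion is modeled on that of \citet{cp}, who also verify theirs for series regression. \citet{dikkala} bound errors in the norm of the conditional moment, as we do, and \citet{cq} show that unconfounded $Q$-function estimation is well-posed.

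In \S\ref{sec:model} we set up the game, and in \S\ref{sec:id} we prove the identification identity. The method and its regret bound are in \S\ref{sec:learn}, and \S\ref{sec:conc} concludes. The appendices treat series regression, other readings of the hypotheses, and an example.

\medskip\noindent\textbf{Notations.}
We write $\E$ and $\|\cdot\|$ for the expectation and $L_2$ norm under the data law, and $\E_n$ and $\|\cdot\|_n$ for their empirical versions. For a function $q(x,z,a)$ attached to turn $t$, $\|q\|$ is the norm of $\max_{z,a}|q(X_t,z,a)|$. All variables are square integrable. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $H$, the turn, the policy or the candidate function.

\section{Problem Formulation}\label{sec:model}

We number the turns $t=1,\dots,T=2H$, so that turn $t$ is step $(t+1)/2$ of \citet{fu}. Alice moves at odd turns and Bob at even turns. At turn $t$, the variable $X_t$ consists of the public state and Alice's private information, and $V_t$ is Bob's private information. The action is $A_t\in\{0,1\}$, the reward is $R_t$, and the IV is $Z_t=A_{t-1}$, where $A_0$ is Bob's opening action.

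The initial state $X_1$ is drawn from a known law, independently of $A_0$. Bob's information is memoryless: given $X_t$ and the past, $V_t$ is drawn from a kernel that depends only on $X_t$. The pair $(R_t,X_{t+1})$ is drawn from a kernel that depends only on $(X_t,V_t,Z_t,A_t)$.

\subsection{Value Functions}

A policy pair $\pi$ in the class $\Pi$ specifies the law of $A_0$ and plays $A_t=1$ with probability $\pi_t(X_t,Z_t)$. For a player $\Diamond$, let $R_t^\Diamond$ equal $R_t$ at that player's turns and zero otherwise. Put
\[
J^\Diamond(\pi)=\E_\pi\sum_{t=1}^TR_t^\Diamond,\qquad J=\sum_\Diamond J^\Diamond,\qquad \gap(\pi)=J(\pi^*)-J(\pi),
\]
where $\pi^*$ maximizes $J$ over $\Pi$.

An \emph{outcome} at turn $t$ is a function $Y$ of $(A_t,R_t,X_{t+1})$. Let $\mu_{za}(x,v)$ be its mean under the transition kernel at $(x,v,z,a)$. Its \emph{interventional mean} is $q_Y(x,z,a)=\E[\mu_{za}(x,V_t)\mid X_t=x]$. Policies in $\Pi$ do not see $V_t$, so memorylessness gives
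\begin{equation}\label{eq:do}
\E_\pi[Y\mid X_t,Z_t,A_t]=q_Y(X_t,Z_t,A_t)\qquad\text{for all }\pi\in\Pi.
\end{equation}

\subsection{Data Collection Process}

The data are $n$ independent trajectories with the $V_t$ removed. The behavior policy plays $A_t=1$ with probability $\beta_{Z_t}(X_t,V_t)$, so \eqref{eq:do} can fail under the data law. We drop the index $t$ when the turn is fixed.

\begin{assumption}[Identification]\label{as:id}
For each outcome $Y$ used in \S\ref{sec:learn}, the covariance $\Cov(\mu_{za},\beta_z\mid X)$ has the same value $\kappa_Y(X)$ for all $z,a\in\{0,1\}$.
\end{assumption}

This follows from Assumption 2(c) of \citet{fu}. Indeed, expand $\mu_{za}$ in $1,a,z,az$ and $\beta_z$ in $1,z$. Of the eight covariances between the coefficients, their assumption sets all to zero except the one between the two intercepts.

\section{Identification Results under Instrumental Variables}\label{sec:id}

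Fix a bounded vector of weights $\gamma=\gamma(X,Z,A)$ such that
\begin{equation}\label{eq:balance}
\E[\gamma(X,Z,1)-\gamma(X,Z,0)\mid X]=0.
\end{equation}
For functions $g$ and $\Delta$ of $(X,Z,A)$, define
\[
m(Y,g)=\E[\gamma\,(Y-g)\mid X],\qquad M\Delta=\E[\gamma\,\Delta\mid X].
\]

\begin{theorem}\label{thm:id}
Under Assumption~\ref{as:id}, $m(Y,g)=M(q_Y-g)$ for every $g$.
\end{theorem}

\begin{proof}
Since $V$ is independent of $Z$ given $X$,
\[
\E[\mathbf 1\{A=1\}(Y-q_Y)\mid X,Z=z]=\E\bigl[\beta_z\,(\mu_{z1}-\E[\mu_{z1}\mid X])\bigm|X\bigr]=\kappa_Y.
\]
For $A=0$, the same calculation with $1-\beta_z$ and $\mu_{z0}$ gives $-\kappa_Y$. Hence $\E[\gamma\,(Y-q_Y)\mid X]$ is $\kappa_Y$ times the left side of \eqref{eq:balance}, which is zero.
\end{proof}

Let $p=\PP(Z=1\mid X)$, $e_z=\PP(A=1\mid X,Z=z)$, $\tilde Z=Z-p$ and $\tilde A=A-e_Z$. Both of the following satisfy \eqref{eq:balance}:
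\[
\gamma^{\rm F}=\bigl(\tilde Z\tilde A,\ \tilde Z,\ (Z\tilde Z-p(1-p))\tilde A\bigr),\qquad \gamma^\circ=(\tilde Z\tilde A,\ \tilde Z,\ 1).
\]
For $\gamma^{\rm F}$, the three coordinates of $m(Y,q_Y)=0$ are Lemmas 3--5 of \citet{fu}.

We remark that $Z\tilde Z-p(1-p)=(1-p)\tilde Z$ because $Z$ is binary. Their third equation is thus a multiple of the first, and the system cannot determine three coefficients at a given state. The weights $\gamma^\circ$ repair this. Their Assumption 1(e)--(f) says that $q_Y(x,0,0)=0$, so the relevant errors have the form $\Delta=\theta a+\zeta z+\omega az$. For such $\Delta$, put $\Delta_0=e_0\theta$, $\Delta_1=\zeta+e_1(\theta+\omega)$ and $\sigma_z^2=e_z(1-e_z)$. With the weights $\gamma^\circ$,
\[
M\Delta=\bigl(p(1-p)\{\sigma_1^2(\theta+\omega)-\sigma_0^2\theta\},\ \ p(1-p)(\Delta_1-\Delta_0),\ \ (1-p)\Delta_0+p\Delta_1\bigr).
\]
As a linear map of $(\theta,\zeta,\omega)$, this has
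\begin{equation}\label{eq:det}
|\det M|=p^2(1-p)^2\,e_0\,e_1(1-e_1).
\end{equation}
Everything below holds for either choice of weights.

\section{Policy Learning Method for Multi-Stage Game}\label{sec:learn}

We restate the method of \citet{fu} and then analyze it. The construction is carried out separately for each player, and we mostly suppress $\Diamond$.

\subsection{Evaluation of Expected Total Rewards}

A \emph{chain} $q$ consists of four fits $q_t^0,\dots,q_t^3$ at each turn, each a function of $(x,z,a)$. It defines candidate action-value functions
\[
Q_t=\sum_{j=0}^3c_jq_t^j,\qquad (c_0,c_1,c_2,c_3)=(1,1,a,a),\qquad Q_{T+1}=0.
\]
Together with a policy pair $\pi$, it also defines the outcomes to be fitted. Write $Q_{t+1}(X_{t+1},z,a)=\iota+\theta a+\zeta z+\omega az$ and $\pi'=\pi_{t+1}(X_{t+1},A_t)$, and set
\begin{equation}\label{eq:outcomes}
Y_t^0=R_t^\Diamond,\qquad Y_t^1=\iota+\theta\pi',\qquad Y_t^2=\zeta,\qquad Y_t^3=\omega\pi'.
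\end{equation}
In \citet{fu} all fits vanish at $(z,a)=(0,0)$, so $\iota=0$; we do not need this. A fit whose outcome is zero by construction is fixed at zero and ignored. This applies to the reward at the other player's turns and to $j\ge1$ once no rewards remain.

Averaging over $A_{t+1}$ gives $\E_\pi[R_t^\Diamond+Q_{t+1}]=\sum_j\E_\pi[c_jY_t^j]$. We subtract this from $\E_\pi Q_t$, apply \eqref{eq:do}, and sum over $t$. For every chain and every $\pi\in\Pi$, the result is
\begin{equation}\label{eq:tele}
\E_\pi Q_1-J^\Diamond(\pi)=\sum_{t,j}\E_\pi\bigl[c_j\,(q_t^j-q_{Y_t^j})\bigr].
\end{equation}
The \emph{true chain} $q^\pi$ is defined backward by $q_t^j=q_{Y_t^j}$. For this chain, \eqref{eq:tele} reads $\E_\pi Q_1^\pi=J^\Diamond(\pi)$.

\subsection{Pessimistic Policy Learning Method}

Let $\hat m(Y,g)$ be an estimator of $m(Y,g)$, with any nuisance estimates plugged in, and let $\hat L(Y,g)=\|\hat m(Y,g)\|_n^2$. Let $\cH_t^j$ be the sieve over which this loss is minimized, and let $\cC$ be the set of candidate chains. Given radii $\eta_t^j$, define
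\[
\conf^{\Diamond,\pi}=\Bigl\{q\in\cC:\ \hat L(Y_t^j,q_t^j)-\inf_{g\in\cH_t^j}\hat L(Y_t^j,g)\le\eta_t^j\ \text{ for all }t,j\Bigr\}.
\]
The functions $Q_1$ of these chains form the nested union of regions in \citet{fu}. The learned policy pair is
\begin{equation}\label{eq:alg}
\hat\pi\in\argmax_{\pi\in\Pi}\hat J(\pi),\qquad \hat J(\pi)=\sum_\Diamond\ \inf_{q\in\conf^{\Diamond,\pi}}\E_\pi Q_1.
\end{equation}

\subsection{Theoretical Results}\label{sec:theory}

Fix a precision $\delta=\delta_n\in(0,1]$. Each fit has a natural scale $b=b_t^j$, equal to $1$ for $j=0$ and to $T-t$ for $j\ge1$.

\begin{assumption}[Sieve Approximation Error]\label{as:approx}
The following hold.
\begin{itemize}
\item[(a)] For each outcome $Y=Y_t^j$ defined by $\pi^*$ and a chain in $\cC$, some $g\in\cH_t^j$ has $\|M(q_Y-g)\|\lesssim b\delta$.
\item[(b)] For each $\pi\in\Pi$, some $\bar q\in\cC$ has $\|\bar q_t^j-q_t^{\pi,j}\|\lesssim b\delta$ for all $t,j$.
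\end{itemize}
\end{assumption}

Since $\|M\Delta\|\lesssim\|\Delta\|$, Assumption 5 of \citet{fu}, imposed on each fitting problem, gives this with $\delta=k^{-\alpha/d}$ for a sieve of dimension $k$. Part (b) is automatic if $\cC$ contains the true chains, as their Lemma 6 presupposes.

\begin{assumption}[Partial Coverage]\label{as:cover}
There is $\tau\ge1$ such that, for each chain in $\cC$ with outcomes defined by $\pi^*$, every difference $\Delta=q_{Y_t^j}-q_t^j$ satisfies $\E_{\pi^*}|\Delta|\le\tau(\|M\Delta\|+b\delta)$.
\end{assumption}

Their Assumption 8 is a lower bound on a singular value, which they interpret under the law induced by $\pi^*$. In the proofs of their Lemmas 2 and 7, it is applied to state-dependent errors to obtain
\begin{equation}\label{eq:theircover}
\E_{\pi^*}[\Delta^2]\lesssim\|M\Delta\|^2.
\end{equation}
We take \eqref{eq:theircover} as its meaning. It implies Assumption~\ref{as:cover} with $\tau\lesssim1$. For $\gamma^\circ$, \eqref{eq:theircover} holds for all $\Delta$ vanishing at $(z,a)=(0,0)$ under two conditions: the determinant \eqref{eq:det} is bounded away from zero on the states that $\pi^*$ visits, and their law has a bounded density with respect to the data law. For $\gamma^{\rm F}$, the rank deficiency means that it can generally hold only on a restricted class of errors.

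\begin{assumption}[Sample Criterion]\label{as:sample}
There is an event $\cE$ with $\PP(\cE)\to1$ on which
\[
\hat L(Y,g)^{1/2}\lesssim\|m(Y,g)\|+b\delta,\qquad \|m(Y,g)\|\lesssim\hat L(Y,g)^{1/2}+b\delta
\]
for all $\pi\in\Pi$, $q\in\cC$, $t$ and $j$, with $Y=Y_t^j$ and $g\in\cH_t^j\cup\{q_t^j\}$.
\end{assumption}

This is a uniform, two-sided version of their Assumption 10, whose remainder has order $\sqrt{k/n}$ on this scale. The original proof also needs uniformity, since it applies Bernstein's inequality at data-dependent functions and takes a union bound over $\Pi$. Because our version says more than their printed assumption, we prove it for series regression in Proposition~\ref{prop:series} below.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:id}--\ref{as:sample}, there is a constant $C_0\ge1$ such that, if $\eta_t^j\ge C_0(b_t^j\delta)^2$ for all fits, then on $\cE$,
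\[
\gap(\hat\pi)\lesssim\tau\sum_{\Diamond,t,j}\sqrt{\eta_t^j}.
\]
In particular, $\eta_t^j=C_0(b_t^j\delta)^2$ gives $\gap(\hat\pi)\lesssim H^2\tau\delta$.
\end{theorem}

The proof has two steps, both deterministic on $\cE$. The first shows that no policy pair is overrated by much.

\begin{lemma}\label{lem:pess}
On $\cE$, $\hat J(\pi)\le J(\pi)+O(H\delta)$ for every $\pi\in\Pi$.
\end{lemma}

\begin{proof}
Take $\bar q$ from Assumption~\ref{as:approx}(b). Let $\bar Y$ and $Y$ be the outcomes of $\bar q$ and $q^\pi$ at a given $(t,j)$. They agree if $j=0$. If $j\ge1$, then \eqref{eq:outcomes} gives $\|\bar Y-Y\|\le4\|\bar Q_{t+1}-Q_{t+1}^\pi\|\lesssim b\delta$. By Theorem~\ref{thm:id}, $m(Y,q_t^{\pi,j})=0$, so linearity and Jensen's inequality give
\[
\|m(\bar Y,\bar q_t^j)\|\lesssim\|\bar Y-Y\|+\|\bar q_t^j-q_t^{\pi,j}\|\lesssim b\delta.
\]
By Assumption~\ref{as:sample}, $\hat L(\bar Y,\bar q_t^j)\le C_0(b\delta)^2$ for a suitable $C_0$. As $\hat L\ge0$, we get $\bar q\in\conf^{\Diamond,\pi}$. Finally, $X_1$ has the same law under $\pi$ as in the data, so
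\[
\E_\pi\bar Q_1\le\E_\pi Q_1^\pi+\|\bar Q_1-Q_1^\pi\|\le J^\Diamond(\pi)+O(H\delta).\qedhere
\]
\end{proof}

The second step shows that the optimal pair is not underrated by much.

\begin{lemma}\label{lem:bound}
On $\cE$, $J(\pi^*)-\hat J(\pi^*)\lesssim\tau\sum_{\Diamond,t,j}(\eta_t^j)^{1/2}$.
\end{lemma}

\begin{proof}
Let $q\in\conf^{\Diamond,\pi^*}$. Fix $(t,j)$, write $Y=Y_t^j$ and $\eta=\eta_t^j$, and take $g$ from Assumption~\ref{as:approx}(a). By Theorem~\ref{thm:id}, $\|m(Y,g)\|\lesssim b\delta\le\sqrt\eta$. Assumption~\ref{as:sample} and the definition of the region then give
\begin{equation}\label{eq:resid}
\|m(Y,q_t^j)\|\lesssim\hat L(Y,q_t^j)^{1/2}+\sqrt\eta\le\hat L(Y,g)^{1/2}+2\sqrt\eta\lesssim\sqrt\eta.
\end{equation}
By Theorem~\ref{thm:id} and Assumption~\ref{as:cover}, $\E_{\pi^*}|q_Y-q_t^j|\lesssim\tau\sqrt\eta$. Substitute this into \eqref{eq:tele}, use $|c_j|\le1$, and sum over the two players.
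\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\hat J(\hat\pi)\ge\hat J(\pi^*)$,
\[
\gap(\hat\pi)\le\bigl[J(\pi^*)-\hat J(\pi^*)\bigr]+\bigl[\hat J(\hat\pi)-J(\hat\pi)\bigr].
\]
Apply Lemma~\ref{lem:bound} to the first bracket and Lemma~\ref{lem:pess} to the second. The term $H\delta$ is absorbed by the radii of the $2H$ reward fits. The last claim follows from $\sum b_t^j\lesssim H^2$.
\end{proof}

\begin{corollary}[Theorems 3 and 4 of \citealp{fu}]\label{cor:main}
Let $k\asymp n^{d/(2\alpha+2\varsigma+d)}$. Suppose that Assumption~\ref{as:id} and \eqref{eq:theircover} hold, that Assumption~\ref{as:approx} holds with precision $k^{-\alpha/d}$, and that Assumption~\ref{as:sample} holds with precision $\sqrt{k/n}$, or merely $\eps$. Then, with $\eta_t^j=C_0(b_t^j\eps)^2$,
\[
\gap(\hat\pi)=O_p\bigl(H^2\,n^{-\alpha/(2\alpha+2\varsigma+d)}\bigr).
\]
\end{corollary}

\begin{proof}
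We have $\sqrt{k/n}\lesssim k^{-\alpha/d}\asymp\eps$. Apply Theorem~\ref{thm:main} with $\delta=\eps$ and $\tau\lesssim1$.
\end{proof}

Here $\varsigma$ only sets the tuning. If the same hypotheses hold at $k\asymp n^{d/(2\alpha+d)}$, the choice $\varsigma=0$ gives the rate $H^2n^{-\alpha/(2\alpha+d)}$.

Our radii lie within the original prescription, which is $O(\eps^2)$ for rewards and $O((H-h)^4\eps^2)$ for the other fits in round $h$. (We read $H-h+1$ for $H-h$, so that the last radius is positive.) At the top of that range, Theorem~\ref{thm:main} gives $H^3\eps$. This is the same $O_p$ statement for fixed $H$, and the constants in the original induction depend on $H$, since they are multiplied at every step.

It remains to supply Assumption~\ref{as:sample} for series regression, the estimator that \citet{fu} suggest. At each turn, let $\cU$ be a linear space of bounded functions of $x$ with dimension $O(k)$, and let $\hat P$ be least-squares projection onto $\cU$ in the sample. Estimate $p$ by regressing $Z$ on $\cU$, and $e_Z$ by regressing $A$ on $(1-Z)\cU+Z\cU$. Clip both to $[0,1]$ and plug them into $\gamma^{\rm F}$ or $\gamma^\circ$ to obtain $\hat\gamma$. Set $\hat m(Y,g)=\hat P[\hat\gamma\,(Y-g)]$, coordinate by coordinate. We call $f$ \emph{approximable at scale $s$} if some $u\in\cU$ has $\|u\|_\infty\lesssim s$ and $\|f-u\|\lesssim s\delta$.

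\begin{proposition}\label{prop:series}
Suppose that the following hold for the pairs $(Y,g)$ in Assumption~\ref{as:sample}.
\begin{itemize}
\item[(i)] $|R_t|\le1$ and $k+\log(H|\Pi|)\lesssim n\delta^2$.
\item[(ii)] $\|g\|_\infty\lesssim b$, and $g$ is within sup-norm distance $O(b\delta)$ of a linear space of bounded functions that has dimension $O(k)$ and depends only on $(\Diamond,t,j)$.
\item[(iii)] $p,e_0,e_1$ are approximable at scale $1$, and the coordinates of $m(Y,g)$ at scale $b$.
\end{itemize}
Then the inequalities of Assumption~\ref{as:sample} hold with probability at least $1-e^{-n\delta^2}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:series}.
\end{proof}

Condition (ii) holds for bounded subsets of the sieve, and for H\"older balls when $\delta\gtrsim k^{-\alpha/d}$. Condition (iii) bounds the bias of the regressions. Some restriction on $\Pi$ is unavoidable. The loss sees $\pi_t$, for $t\ge2$, only at the sample points. If $\Pi$ contained all measurable policies, a maximizer in \eqref{eq:alg} could therefore be changed arbitrarily everywhere else.

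\section{Conclusion}\label{sec:conc}

The regret bound for this game follows from two identities. Theorem~\ref{thm:id} shows that the IV moment measures the error of a fit relative to its own outcome, and \eqref{eq:tele} shows that these errors sum to the error in the value. Each of the $O(H)$ fits contributes $O(H\eps)$, which accounts for the factor $H^2$.

\appendix

\section{Proof of Proposition~\ref{prop:series}}\label{app:series}

We use two inequalities for a sum $S$ of independent centered variables $\xi_i$ \citep[Chapter~2]{blm}. If $\xi_i$ lies in an interval of length $\ell_i$, then $\PP(|S|>s)\le2\exp(-2s^2/\sum\ell_i^2)$ (Hoeffding). If $|\xi_i|\le K$ and $\sum\E\xi_i^2\le v$, then $\PP(|S|>s)\le2\exp(-s^2/(2v+2Ks/3))$ (Bernstein). The net argument below is standard \citep[Chapter~4]{versh}.

\begin{lemma}\label{lem:conc}
Let $\cG\supseteq\cU$ be a $D$-dimensional space of bounded functions of one observation, and write $\bar w=\E[w\mid X]$. For $\lambda>0$, with probability at least $1-4\cdot81^De^{-n\lambda^2/40}$, every $w\in\cG$ satisfies
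\[
\bigl|\|\bar w\|_n^2-\|\bar w\|^2\bigr|\le\tfrac12\max\{\|\bar w\|^2,\lambda^2\|w\|_\infty^2\},\qquad \|\hat P(w-\bar w)\|_n\le2\lambda\|w\|_\infty.
\]
\end{lemma}

\begin{proof}
By comparing volumes, the unit ball of a normed space of dimension at most $D$ has a $1/4$-net with at most $9^D$ points. Moving the two arguments of a bilinear form to net points changes its value by at most half its norm. Its norm is therefore at most twice its largest absolute value on $81^D$ pairs.

Apply this first to $(w,w')\mapsto(\E_n-\E)[\bar w\bar w']$, with the norm $\max\{\|\bar w\|,\lambda\|w\|_\infty\}$ on $\cG$. On the unit ball, both $|\bar w\bar w'|$ and $\E(\bar w\bar w')^2$ are at most $\lambda^{-2}$. By Bernstein's inequality, the form exceeds $1/4$ in absolute value at a given pair with probability at most $2e^{-n\lambda^2/40}$. This gives the first bound.

Next condition on the sampled values of $X$. Consider $(u,w)\mapsto\E_n[u(w-\bar w)]$, with $\|\cdot\|_n$ on the restriction of $\cU$ to the sample and $\|\cdot\|_\infty$ on $\cG$. By Hoeffding's inequality, the form exceeds $\lambda$ in absolute value at a given pair with probability at most $2e^{-n\lambda^2/2}$. Its supremum over $\|u\|_n\le1$ is $\|\hat P(w-\bar w)\|_n$, which gives the second bound.
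\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:series}]
We use Lemma~\ref{lem:conc} $O(H|\Pi|)$ times, with $D=O(k)$ and $\lambda=C_1\delta$. By (i), for a large constant $C_1$, all the conclusions hold together with probability at least $1-e^{-n\delta^2}$.

Suppose that $\|w\|_\infty\lesssim s$, that $w$ is within sup-norm distance $O(s\delta)$ of $\cG$, and that $\bar w$ is approximable at scale $s$ by $u$. We claim that
\begin{equation}\label{eq:reg}
\|\bar w\|_n\lesssim\|\bar w\|+s\delta,\qquad \|\bar w\|\lesssim\|\bar w\|_n+s\delta,\qquad \|\hat Pw-\bar w\|_n\lesssim s\delta.
\end{equation}
Moving $w$ into $\cG$ changes each norm by $O(s\delta)$, so we may assume $w\in\cG$. The first two claims then follow from the first bound of the lemma. For the third, $\hat P\bar w$ is at least as close to $\bar w$ as $u$ is, so
\[
\|\hat Pw-\bar w\|_n\le\|\hat P(w-\bar w)\|_n+\|\bar w-u\|_n\lesssim s\delta.
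\]
The last step uses the second bound for $w$ and the first bound for $w-u$.

Apply \eqref{eq:reg} to $w=Z$, and to $w=A$ with $(X,Z)$ as the regressor. Clipping only reduces the errors, and $\gamma$ is Lipschitz in $(p,e_Z)$. Hence $\|\hat\gamma-\gamma\|_n\lesssim\delta$.

Now fix $(\pi,\Diamond,t,j)$, and put $W=\gamma(Y-g)$ and $\hat W=\hat\gamma(Y-g)$. The outcome $Y$ is either the reward or a linear function of the four fits at turn $t+1$. By (ii), $Y-g$ is bounded by $O(b)$, and the coordinates of $W$ lie within $O(b\delta)$ of a fixed space of dimension $O(k)$. Also $\bar W=m(Y,g)$, so \eqref{eq:reg} applies with $s=b$. Since $\hat P$ is a contraction,
\[
\|\hat m-m\|_n\le\|\hat W-W\|_n+\|\hat PW-\bar W\|_n\lesssim b\delta.
\]
Thus $\hat L^{1/2}=\|m\|_n+O(b\delta)$, and the first two parts of \eqref{eq:reg} finish the proof.
\end{proof}

\noindent\textbf{The original residual vector.}
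\citet{fu} write their moments with a slightly different residual. Let $g=\theta a+\zeta z+\omega az$ and $Y^\circ=Y-\theta A-\omega AZ$, and let $f_3,f_4,f_5$ be the regressions of $\tilde AY$, $\tilde AA$ and $\tilde AAZ$ on $X$. With two misprints corrected to agree with their Lemmas 4 and 5, the residual is
\[
W=\bigl(\tilde Z\tilde AY^\circ,\ \ \tilde Z(Y-g),\ \ Z\tilde Z\tilde AY^\circ-p(1-p)(f_3-f_4\theta-f_5\omega)\bigr).
\]
This is a bounded linear function of $(Y,g)$. Since $\E[\tilde A\mid X,Z]=0$, its conditional mean is $m(Y,g)$ for $\gamma^{\rm F}$. Suppose that $f_3$ is approximable at scale $b$ and $f_4,f_5$ at scale $1$. By \eqref{eq:reg}, their series estimates, clipped at these scales, have errors $O(b\delta)$ and $O(\delta)$ respectively. Using $\hat e_Z$ in the responses adds errors of the same orders, because $\hat P$ is a contraction. So $\|\hat W-W\|_n\lesssim b\delta$ again, and the proof applies unchanged.

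\section{Other Readings of the Original Hypotheses}\label{app:readings}

The proof above does not use this appendix. We include it to show that the rate does not depend on how we resolved the points left open by \citet{fu}.

\medskip\noindent\textbf{A shared reward fit.}
They reuse one reward fit at all of a player's turns. This amounts to requiring equal reward fits within each chain of $\cC$. If only one turn's data are used, read $\hat L$, $m$ and $M$ for $j=0$ at that turn. No step of the proof changes.

\medskip\noindent\textbf{The singular value bound under the data law.}
Suppose that their Assumption 8 is read as $\|\Delta\|\lesssim\|M\Delta\|$, with no reference to $\pi^*$. Let $q\in\conf^{\Diamond,\pi^*}$ have outcome $Y$ at $(t,j)$, and let $Y^*$ be the outcome of the true chain. Theorem~\ref{thm:id} and \eqref{eq:resid} give
\[
\|q_t^j-q_t^{\pi^*,j}\|\lesssim\|m(Y^*,q_t^j)\|\lesssim\sqrt\eta+\|Y-Y^*\|\lesssim\sqrt\eta+\|Q_{t+1}-Q_{t+1}^{\pi^*}\|.
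\]
Iterating gives Lemma~\ref{lem:bound} with $C^H$ in place of $\tau$, and hence \eqref{eq:rate} for each fixed $H$. The original induction compounds its constants in the same way.

\medskip\noindent\textbf{Coverage through the link condition.}
Take $k$ as in Corollary~\ref{cor:main} and put $\delta_0=\sqrt{k/n}$, so that $k^{\varsigma/d}\delta_0\asymp\eps$. Let $\|\cdot\|_\ps$ be their pseudometric, which equals $\|M\cdot\|$ when the nuisance functions are held fixed. Their approximation and link conditions give each target $\varpi$ a sieve approximant with error $O(\eps)$ in $\|\cdot\|$ and $O(\delta_0)$ in $\|\cdot\|_\ps$. They also give $\|\cdot\|\lesssim k^{\varsigma/d}\|\cdot\|_\ps$ on the sieve. As in \citet{cp}, the triangle inequality yields
\begin{equation}\label{eq:link}
\|g-\varpi\|\lesssim k^{\varsigma/d}\bigl(\|g-\varpi\|_\ps+\delta_0\bigr)
\end{equation}
for every $g$ that lies in the sieve or has such an approximant. Suppose that the candidates are of this kind, that $\cC$ contains the true chains, and that the state laws of $\pi^*$ have bounded densities with respect to the data. Then Assumptions~\ref{as:approx} and~\ref{as:cover} hold with $\delta=\delta_0$ and $\tau\asymp k^{\varsigma/d}$. With the sample criterion at precision $\delta_0$, Theorem~\ref{thm:main} gives $H^2\eps$ without \eqref{eq:theircover}.

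\medskip\noindent\textbf{Jointly fitted nuisance functions.}
Their Appendix B estimates $\varpi=(q_Y,f)$, where $f$ collects the nuisance functions, by minimizing one joint loss over a sieve. Suppose that the sieve is bounded, that outcomes and fits are $O(b)$, and that the joint loss satisfies the two-sided criterion with remainder $\delta_0$. Suppose also that their curvature, approximation and link conditions hold uniformly in $Y$. Comparing the minimizer $\hat\varpi$ with the sieve approximant of $\varpi$, as in \eqref{eq:resid}, bounds its population moment by $O(\delta_0)$. Curvature gives $\|\hat\varpi-\varpi\|_\ps\lesssim\delta_0$, and \eqref{eq:link} gives $\|\hat f-f\|\lesssim\eps$. The joint moment is $O(b)$-Lipschitz in $f$, and its nuisance coordinates vanish at the true $f$. So the loss with $\hat f$ plugged in satisfies Assumption~\ref{as:sample} with $\delta=\eps$, and Corollary~\ref{cor:main} applies.

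\section{An Example}\label{app:example}

Assumption 1(f) of \citet{fu} requires every function of the next state to have interventional mean zero at $(z,a)=(0,0)$. The constant function cannot satisfy this, and Theorem~\ref{thm:main} does not assume it. The condition does hold for functions that vanish at a terminal state, if two consecutive zero actions end the game. We use this to show that our hypotheses can all hold in a confounded game, with constants free of $H$.

Let $X_1$ be uniform on $[0,1]^d$, and let each $V_t$ be a fair sign. After $(Z_t,A_t)=(0,0)$ the game enters an absorbing state $\dagger$, where rewards and fits vanish and the behavior policy tosses a fair coin. Otherwise the next state is again uniform. In the data, $A_0$ is a fair coin. Away from $\dagger$, let
\[
R_t=\frac{r(X_t,Z_t,A_t)+V_t}{2},\qquad \beta_0=1-\frac{1+V_t}{4H},\qquad \beta_1=\frac12-\frac{V_t}{4H},
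\]
where $r$ is $\alpha$-H\"older, $|r|\le1$ and $r(x,0,0)=0$. Assumption~\ref{as:id} holds, with $\kappa_Y=-1/(8H)$ for rewards away from $\dagger$ and $\kappa_Y=0$ otherwise.

Use the weights $\gamma^\circ$ and $\delta=k^{-\alpha/d}$. Let $\cC$ consist of the chains with $|Q_t|\le T-t+1$ whose fits vanish at $(z,a)=(0,0)$ and have H\"older norm at most $Cb$. Let $\cU$ be spanned by the indicator of $\dagger$ and the piecewise polynomials of degree $\lceil\alpha\rceil$ on $k$ equal cubes. Let $\cH_t^j$ consist of the fits with coefficients in $\cU$ bounded by $C'b$. For $j\ge1$, $q_Y$ is constant on the cube and bounded by $4b$. Taylor approximation therefore gives Assumption~\ref{as:approx}. It also gives (ii) and (iii) of Proposition~\ref{prop:series}, since $p$, $e_0$ and $e_1$ are constant on the cube.

On the cube, $e_0=1-1/(4H)$ and $e_1=1/2$. The recursion $p_{t+1}=1-p_t/(2p_t+2(1-p_t)e_0)$ keeps $p_t$ in $[1/2,3/4]$, so \eqref{eq:det} is bounded away from zero. The data avoid $\dagger$ with probability at least $1-T/(4H)=1/2$, so the density ratios on the cube are at most $2$. Hence $\tau\lesssim1$. Taking $k\asymp n^{d/(2\alpha+d)}$, we obtain regret $O_p(H^2n^{-\alpha/(2\alpha+d)})$ for every policy class with $\log(H|\Pi|)\lesssim k$.

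\end{document}
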